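# Existence of Differentiable Optimum Values in Multiobjective Linear Programming. The Limits of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dimensional multiobjective linear programs with bounded feasible sets. We ask whether an efficient solution can be chosen for every right side vector in the interior of the feasibility cone, so that the optimum value is differentiable and its sensitivity is a dual solution. The scalarizing weight may depend on the right side vector. We prove that this is possible, even with a homogeneous $C^\infty$ choice, as soon as some choice has a differentiable value. For rational data and an unrestricted number of nonnegative variables, the question is algorithmically decidable if and only if there are at most two objectives or at most three inequality constraints.

**Key words and phrases.** Multiobjective linear program, dual program, homogeneous function, sensitivity, differentiable selection, undecidability.

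## 1 Introduction

The optimum value of a scalar program is determined by the right side vector $b$ of the constraints. With several objectives it becomes a function $F(b)$ only after the decision maker has chosen an efficient solution for every $b$. Balbás and Jiménez Guerra [2], building on [1], take a choice with differentiable $F$ as given and determine when $-F'(b,-)$ is an associated dual solution. For linear programs their condition is that $F$ be homogeneous of degree 1, and they obtain it by combining basic solutions with coefficients homogeneous of degree 0. We study the question that comes before theirs: *which linear programs admit such a choice, and can they be recognized?*

Later work has mostly dealt with nondifferentiability in two ways. One is to use derivatives or subdifferentials of set-valued maps (see for instance [5], [9] and [13]). The other is to work locally and discard exceptional parameters. Thus [14] gives local smooth selections for scalar linear programs outside a nowhere dense set, and [18] gives a local smooth description of the efficient set on an open dense set. These results do not say whether the exceptional parameters can be removed by choosing well. With one objective nothing can be done about a kink of the optimum value. With several objectives one can try to go around it along the efficient set.

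Section 3 characterizes when this can be done. Theorem 3.2 shows that a differentiable value, a continuous choice of nondegenerate efficient solutions, and a homogeneous $C^\infty$ choice whose sensitivity solves the dual either all exist or all fail to exist. In [2] the scalarization $T$ is fixed, and in that case existence has a simple test (Proposition 3.3). Elsewhere we let $T$ depend on $b$, as the dual of [12] permits. Section 4 gives a finite criterion for at most two objectives or at most three constraints. The main result, Theorem 5.5, states that in every remaining case there is no algorithm, even for programs that admit suitable choices near every single $b$.

The proof of Theorem 5.5 borrows three ideas. The encoding of arithmetic by equations with exponent sums is due to Büchi and Senger [3], and for free groups to Ciobanu and Garreta [6]. The encoding of undecidable problems by the existence of continuous maps appears in [4] and [8]; here we need a version with values in the plane and conditions on plane sections of a convex body. The paraboloid lifting is that of [7].

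## 2 Preliminaries and notations

All spaces are ordered componentwise. Given $f\in L(\mathbf R^k,\mathbf R^m)$ and $g\in L(\mathbf R^k,\mathbf R^n)$, consider the program with $m$ objectives and $n$ constraints

$$\text{Min } f(x),\qquad x\ge 0,\quad g(x)\le b. \tag{2,1b}$$

Throughout the paper programs are *bounded*, that is, $x\ge0$ and $g(x)\le 0$ imply $x=0$. We denote by $B$ the interior of the cone of those $b$ for which (2,1b) is feasible. A program is *rational* if $f$ and $g$ have rational matrices. Adding slack variables, we write it as

$$\text{Min } Cx,\qquad x\in\mathbf R^N_+,\quad Ax=b,$$

where $N=k+n$, $A=(g,I)$ and $C=(f,0)$. The columns of $A$ and $C$ are $a_j$ and $c_j$, and $\operatorname{supp}x=\{j:x_j\neq0\}$. A feasible $x$ is *efficient* if no feasible $x'$ satisfies $Cx'\le Cx$ and $Cx'\ne Cx$.

A *weight* is a linear form $T$ on $\mathbf R^m$ with strictly positive coefficients. A feasible solution is *$T$-optimal* if it minimizes $TC$. The dual used in [2] is

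$$\text{Max } -G(b),\qquad G\in L(\mathbf R^n,\mathbf R^m),\quad TG\ge0,\quad TGg\ge -Tf. \tag{2,2b}$$

Its constraints say that $T(C+GA)\ge0$. If $x$ and $G$ are feasible and $Cx=-G(b)$, then both are $T$-optimal by weak duality, and they are called *associated*.

**Definition 2.1.** A *choice* assigns to every $b\in B$ an efficient solution $x_b$ of (2,1b). Its *value* is $F(b)=Cx_b$. We call it a *differentiable choice* if $F$ is Fréchet differentiable at every point of $B$. No regularity of $b\mapsto x_b$ is required.

**Definition 2.2.** A set $S\subseteq\{1,\dots,N\}$ is *efficient* if there are a weight $T$ and a linear form $p$ on $\mathbf R^n$ such that the row $TC+pA$ is nonnegative and vanishes on $S$. It is *full* if $\{a_j:j\in S\}$ spans $\mathbf R^n$. A feasible solution is *regular* if its support is efficient and full.

A feasible solution is efficient if and only if it is $T$-optimal for some weight $T$ [11]. By linear duality this happens if and only if its support is efficient. Subsets of efficient sets are efficient. A regular solution need not be basic.

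By boundedness and Gordan's theorem there is a linear form $\ell$ with $\ell(a_j)>0$ for all $j$. The set $D=\{b\in B:\ell(b)=1\}$ is bounded and convex, has dimension $n-1$, and generates the cone $B$. A *wall* is a hyperplane of $\mathbf R^n$ spanned by columns of $A$, and $\Sigma$ is the set of points of $D$ lying on some wall. If $b\in D\setminus\Sigma$, the support of every feasible solution is full. For a full set $S$ we put

$$O_S=\{Ax:x\ge0,\ \operatorname{supp}x=S\},$$

which is the interior of the cone generated by $\{a_j:j\in S\}$. Finally, $K=\{(Ax,Cx):x\ge0\}$.

**Lemma 2.3.** *There exist the following continuous functions.*

*2.3.1. A function $\rho:\mathbf R^N_+\to\mathbf R^N_+$ such that $A\rho(x)=Ax$, $\rho(x)$ is efficient, and $\rho(x)=x$ whenever $x$ is efficient.*

*2.3.2. A function $\xi:K\to\mathbf R^N_+$ such that $(A\xi(\omega),C\xi(\omega))=\omega$, and $\operatorname{supp}x\subseteq\operatorname{supp}\xi(Ax,Cx)$ for every $x\ge0$.*

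*2.3.3. For every full $S$, a function $x^S:O_S\to\mathbf R^N_+$ with $Ax^S(b)=b$ and $\operatorname{supp}x^S(b)=S$.*

**Proof.** By Hoffman's theorem [10], for a fixed matrix $M$ the polyhedron $\{x:Mx\le d\}$ is a Lipschitz function of $d$ in the Hausdorff distance, on the set where it is nonempty. Hence its nearest point to a point $z$ is continuous in $(d,z)$. When these polyhedra are bounded, the minimum of a fixed linear form is continuous in $d$, so the same conclusion applies to the set of minimizers.

Let $\rho(x)$ be the nearest point to $x$ among the minimizers of the sum of the objectives on $\{x'\ge0:Ax'=Ax,\ Cx'\le Cx\}$. This proves 2.3.1.

Let $\xi^j(\omega)$ be the maximizer of least norm of $x_j$ on $\{x\ge0:(Ax,Cx)=\omega\}$. Then $\xi=\frac1N\sum_j\xi^j$ satisfies 2.3.2. The same construction, with $C$ omitted and only the columns in $S$ retained, gives 2.3.3. ∎

In particular a continuous choice always exists: apply $\rho$ to the feasible solution of least norm.

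## 3 Existence conditions

**Lemma 3.1.** *Let $F$ be defined near $b\in\mathbf R^n$ and differentiable at $b$, and suppose that $(b',F(b'))\in K$ for all $b'$ near $b$. Then the support of $\xi(b,F(b))$ is full.*

**Proof.** Put $\omega=(b,F(b))$, $S=\operatorname{supp}\xi(\omega)$ and $\omega_j=(a_j,c_j)$. Take a linear form $\lambda$, nonnegative on $K$, whose zero set in $K$ is the face containing $\omega$ in its relative interior. If $\lambda(\omega_j)=0$, then $\omega-t\omega_j\in K$ for some $t>0$, and so $j\in S$ by 2.3.2.

Let $q$ be a linear form vanishing on $a_j$ for all $j\in S$. Then $q(b)=0$, and for $M$ large we have $M\lambda(\omega_j)\pm q(a_j)\ge0$ for every $j$. Thus the two functions

$$b'\mapsto M\lambda(b',F(b'))\pm q(b')$$

are nonnegative near $b$ and vanish at $b$. Both have differential zero at $b$. Subtracting, we get $q=0$. ∎

**Theorem 3.2.** *For a bounded program the following conditions are equivalent.*

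*3.2.1. There is a differentiable choice.*

*3.2.2. A regular solution can be chosen continuously for $b\in D$.*

*3.2.3. A regular solution can be chosen continuously for $b\in\Sigma$.*

*3.2.4. There is a choice of the form $x_b=\sum_i h_i(b)L_i(b)$, where the $L_i$ are linear right inverses of $A$ and $\{h_i\}$ is a locally finite $C^\infty$ partition of unity on $B$ whose members are homogeneous of degree 0.*

*3.2.5. There is a choice $b\mapsto x_b$ of class $C^\infty$ and homogeneous of degree 1 with the following property. For every $b\in B$ and every weight $T$ for which $x_b$ is $T$-optimal, $-F'(b,-)$ is a $T$-optimal solution of (2,2b) associated to $x_b$.*

**Proof.** If 3.2.1 holds, then $\xi(b,F(b))$ is continuous in $b$ and efficient, and it is regular by Lemma 3.1. This gives 3.2.2, which trivially gives 3.2.3.

Suppose 3.2.3. Since $\Sigma$ is closed in $D$, Tietze's theorem extends the given function to a continuous function $D\to\mathbf R^N$. Project its value at $b$ on the feasible set of (2,1b), and then apply $\rho$. The result is continuous, efficient and unchanged on $\Sigma$. Outside $\Sigma$ its support is automatically full, so 3.2.2 holds.

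Suppose 3.2.2, and let $y_b$ $(b\in D)$ be the given solutions. We glue local selections in the manner of [16], using the supports to preserve efficiency. For $d\in D$ take a linear right inverse $R_d$ of $A$ whose values are supported in $\operatorname{supp}y_d$, and put

$$L_d(b)=\ell(b)y_d+R_d(b-\ell(b)d).$$

Then $AL_d=I$ and $L_d(d)=y_d$. On some neighborhood $V_d$ of $d$ in $D$ we therefore have

$$L_d(b)\ge0,\qquad \operatorname{supp}L_d(b)\subseteq\operatorname{supp}y_d\subseteq\operatorname{supp}y_b .$$

Take a locally finite $C^\infty$ partition of unity $\{h_i\}$ on $D$, with $h_i$ supported in some $V_{d_i}$, and extend it to $B$ homogeneously of degree 0. For $b\in D$ the vector $x_b=\sum_i h_i(b)L_{d_i}(b)$ is feasible and its support lies in $\operatorname{supp}y_b$. Hence it is efficient. By homogeneity $x_b$ is efficient for all $b\in B$, which proves 3.2.4.

A choice as in 3.2.4 is $C^\infty$ and homogeneous of degree 1. If $x_b$ is $T$-optimal, linear duality gives $p$ with $TC+pA\ge0$ and $(TC+pA)x_b=0$. The function $TF(b')+p(b')$ is then nonnegative on $B$ and vanishes at $b$. So $G=-F'(b,-)$ satisfies $TG=p$ and is feasible for (2,2b). As in [2], Euler's formula gives $-G(b)=F(b)$. This proves 3.2.5, which clearly implies 3.2.1. ∎

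**Proposition 3.3.** *For a bounded program the following conditions are equivalent, and for rational programs they are decidable.*

*3.3.1. There is a differentiable choice that is $T$-optimal for one fixed weight $T$.*

*3.3.2. $B=O_S$ for some full efficient set $S$.*

*3.3.3. There is a choice with real analytic value.*

**Proof.** Suppose 3.3.1. Since there are finitely many supports, there are finitely many distinct forms $p$ with $TC+pA\ge0$ such that the relatively closed sets $\{b\in B:TF(b)+p(b)=0\}$ cover $B$. On such a set $TF'(b,-)=-p$, so these sets are disjoint. As $B$ is connected, one of them is $B$. The zero set $S$ of the corresponding row $TC+pA$ contains every $\operatorname{supp}x_b$, and 3.3.2 follows.

Suppose 3.3.2. Let $x_b$ be the analytic center [17], that is, the unique maximizer of $\sum_{j\in S}\log x_j$ among the feasible solutions with support $S$. It is characterized by $x_j=1/q(a_j)>0$ for $j\in S$, where the linear form $q$ solves $\sum_{j\in S}a_j/q(a_j)=b$. The Jacobian $-\sum_{j\in S}a_ja_j^{t}/q(a_j)^2$ is invertible because $S$ is full. Hence $x_b$ is analytic in $b$. It is also homogeneous of degree 1.

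Suppose 3.3.3. Take one pair $(T,p)$ as in Definition 2.2 for each efficient set. The product of the analytic functions $TF+p$ vanishes on $B$, so one of them vanishes identically. This gives 3.3.1.

Condition 3.3.2 can be checked by finitely many linear programs. ∎

**Remark.** Varying the weight does enlarge the class of programs. Consider

$$f(x)=-(x_1+2x_2+x_3+x_4,\ x_1+x_2+2x_3+x_4),$$
$$g(x)=(3x_1+2x_2+x_3,\ x_2+2x_3+3x_4).$$

Here $B$ is the open quadrant. If $O_S=B$, then $S$ contains a column on each axis. The solution supported on these two columns at $b=(3,3)$ has value at least $(-2,-2)$, whereas $x=(0,1,1,0)$ has value $(-3,-3)$. So 3.3.2 fails.

However, $\{1,2,3\}$ and $\{2,3,4\}$ are efficient, with $T=p=(1,2)$ and $T=p=(2,1)$ respectively. Combine the basic solutions with bases $\{1,3\}$, $\{2,3\}$, $\{2,4\}$ by a smooth partition of unity in the variable $b_2/b_1$, subordinate to $(0,1)$, $(1/2,2)$, $(1,\infty)$. This gives a choice as in 3.2.4.

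## 4 Programs with two objectives or three constraints

Classify the points of $D$ by their position with respect to every wall (on it, or on one of its two sides). This divides $D$ into finitely many relatively open convex *cells*. We write $\tau\le\sigma$ if the cell $\tau$ lies in the closure of the cell $\sigma$, which happens as soon as it meets that closure. Thus every point of $\tau$ has a neighborhood meeting only cells $\sigma\ge\tau$. Each $O_S$ is an intersection of open half-spaces bounded by walls, so it contains every cell that it meets.

Let $\Gamma_\sigma$ be the graph whose vertices are the full efficient sets $S$ with $\sigma\subseteq O_S$, two of them being adjacent when one contains the other. Since the sets $O_S$ are open, $\Gamma_\tau$ is a subgraph of $\Gamma_\sigma$ when $\tau\le\sigma$.

**Definition 4.1.** A *coherent family* consists of a nonempty connected component $\Lambda_\sigma$ of $\Gamma_\sigma$ for every cell $\sigma$, such that $\Lambda_\tau\subseteq\Lambda_\sigma$ whenever $\tau\le\sigma$.

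**Theorem 4.2.** *If a bounded program has a differentiable choice, then it has a coherent family. The converse holds if $m\le2$ or $n\le3$. In these cases the conditions of Theorem 3.2 are decidable for rational programs.*

**Proof.** Let $x_b$ be as in 3.2.2. For $b'$ near $b$ we have $\operatorname{supp}x_b\subseteq\operatorname{supp}x_{b'}$. Hence the component of $\Gamma_\sigma$ containing $\operatorname{supp}x_b$ is locally constant, and so constant, for $b\in\sigma$. Call it $\Lambda_\sigma$. The same inclusion, with $b\in\tau$ and $b'\in\sigma\ge\tau$, shows that $\Lambda_\tau\subseteq\Lambda_\sigma$.

Conversely, let $\{\Lambda_\sigma\}$ be coherent, and suppose first that $n\le3$. The cells contained in $\Sigma$ are points and open segments. For each such point $v$ take $S_v\in\Lambda_{\{v\}}$ and put $x_v=x^{S_v}(v)$.

For each such segment $\sigma$, with ends $v$ and $w$, take a sequence $S_0,\dots,S_r$ in $\Lambda_\sigma$ whose consecutive terms are comparable. By coherence we can require that $S_0=S_v$ if $v\in D$, and that $S_r=S_w$ if $w\in D$. Take distinct points $d_0,\dots,d_r$ of $\sigma$, in order from $v$ to $w$. Put $x_b=x^{S_0}(b)$ up to $d_0$, put $x_b=x^{S_r}(b)$ from $d_r$ on, and put

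$$x_b=(1-t)x^{S_i}(b)+t\,x^{S_{i+1}}(b)\quad\text{for } b=(1-t)d_i+td_{i+1},\ 0\le t\le1 .$$

The support of $x_b$ is always one of the $S_i$, and $x_b$ is continuous on $\Sigma$. So 3.2.3 holds.

Suppose now that $m\le2$. Adding a null objective if necessary, assume that $C$ has two rows $C_1,C_2$. For $b\in\sigma$ let

$$I(b)=\{C_1x: x\ge0,\ Ax=b,\ \operatorname{supp}x\in\Lambda_\sigma\}.$$

The feasible solutions with a given support $S\in\Lambda_\sigma$ form a nonempty convex set. If $S\subseteq S'\in\Lambda_\sigma$, this set lies in the closure of the one corresponding to $S'$. The union of these sets is therefore connected, and $I(b)$ is a nonempty interval.

If $d\in\tau$ and $S\in\Lambda_\tau$, coherence gives $C_1x^S(b)\in I(b)$ for all $b\in D$ near $d$. A partition of unity now yields a continuous function $y_1$ on $D$ with $y_1(b)\in I(b)$. The function

$$y_2(b)=\min\{C_2x:x\ge0,\ Ax=b,\ C_1x=y_1(b)\}$$

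is continuous by Hoffman's theorem. For each $b$ there is a regular solution $x$ with $C_1x=y_1(b)$, and its efficiency forces $C_2x=y_2(b)$. Hence $\xi(b,y_1(b),y_2(b))$ is efficient, and its support contains the full set $\operatorname{supp}x$. So 3.2.2 holds.

For rational programs the cells and graphs can be computed by linear programming, and there are finitely many families to test. ∎

## 5 The undecidable case

Let $\mathbf F$ be the free group on $\alpha,\beta$. A *projection* is one of the four endomorphisms sending $\alpha$ to $\alpha$ or $1$, and $\beta$ to $\beta$ or $1$. We write $\pi_\alpha$ for the one keeping only $\alpha$, and $\pi_\beta$ for the one keeping only $\beta$. An *ordered system* in the unknowns $v_1,\dots,v_q\in\mathbf F$ has the form

$$v_1=\alpha,\quad v_2=\beta,\quad \theta_{e1}(v_1)\,\theta_{e2}(v_2)\cdots\theta_{eq}(v_q)=1\quad(e=1,\dots,r), \tag{5.1}$$

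where the $\theta_{ei}$ are projections. The next lemma puts the results of [3] and [6] in the form we need.

**Lemma 5.1.** *No algorithm decides whether an ordered system has a solution.*

**Proof.** By Matiyasevich's theorem [15], no algorithm decides the solvability in integers of finite systems of equations of the forms $\nu=1$, $\nu+\mu=\lambda$ and $\nu\mu=\lambda$.

For every integer $\nu$ the element $\alpha\beta^\nu$ belongs to a basis of $\mathbf F$, so it commutes only with its powers. Represent an integer unknown $\nu$ by a group unknown $y_\nu$ required to commute with $\alpha\beta$, so that $y_\nu=(\alpha\beta)^\nu$. The first two kinds of equation become $y_\nu=\alpha\beta$ and $y_\nu y_\mu=y_\lambda$. The third becomes, with a new unknown $z$,

$$[z,\alpha\,\pi_\beta(y_\nu)]=1,\qquad \pi_\alpha(z)=\pi_\alpha(y_\mu),\qquad \pi_\beta(z)=\pi_\beta(y_\lambda).$$

Indeed, the first two of these say that $z=(\alpha\beta^\nu)^\mu$, and the last then says that $\nu\mu=\lambda$.

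Writing $v_1,v_2$ for $\alpha,\beta$, every equation obtained has the form $\theta_1(y_1)^{\pm1}\cdots\theta_t(y_t)^{\pm1}=1$, where the $y_i$ are unknowns and the $\theta_i$ are projections. List the unknowns, starting with $v_1,v_2$. For each of them, $y$, append an unknown $\bar y$ with the equation $y\bar y=1$.

Then, for each equation of the above form, append new unknowns $z_1,\dots,z_t$ in this order. Impose $\bar y_iz_i=1$ if the $i$-th exponent is $+1$, and $y_iz_i=1$ otherwise. Replace the equation by $\theta_1(z_1)\cdots\theta_t(z_t)=1$. Every equation now contains its unknowns once and in the order of the list. Giving the trivial projection to the absent unknowns, we obtain (5.1). ∎

A *rational polyhedron* will mean a nonempty finite union of convex polytopes with rational vertices. A *configuration* consists of a three dimensional rational convex polytope $\Delta\subset\mathbf R^3$ and finitely many pairs $(s_j,Y_j)$. Here $s_j$ is a nonconstant rational affine function such that $X_j=\Delta\cap\{s_j=0\}$ is nonempty, and $Y_j\subset\mathbf R^2$ is a rational polyhedron.

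The configuration is *solvable* if there is a continuous $u:\mathbf R^3\to\mathbf R^2$ with $u(X_j)\subseteq Y_j$ for every $j$. It is *pointwise solvable* if, whenever some of the $X_j$ have a common point, so do the corresponding $Y_j$.

**Lemma 5.2.** *No algorithm decides whether a pointwise solvable configuration is solvable.*

**Proof.** Consider a system (5.1), and let $o=(0,0)$. For each $i$ let $\alpha_i$ be the simple closed polygonal path

$$o,\ (r+1,\tfrac12),\ (r,t_r),\ \dots,\ (1,t_1),\ (0,\tfrac12),\ o,$$

where $t_e=2$ if $\theta_{ei}(\alpha)=\alpha$ and $t_e=\frac12$ otherwise. It winds once around $(e,1)$ in the first case and zero times in the second. Define $\beta_i$ in the same way from $\theta_{ei}(\beta)$, and reflect it in the horizontal axis. The curves $\alpha_i$ and $\beta_i$ meet only at $o$. Their union $R_i$ has fundamental group $\mathbf F$, with $\alpha,\beta$ represented by $\alpha_i,\beta_i$. Put $R=\bigcup_iR_i$.

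Let $Z_e$ be the square $[-r-3,r+3]^2$ with two small open rational squares centered at $(e,\pm1)$ removed. We take them so small that their closures miss $R$, the horizontal axis and the outer boundary. By van Kampen's theorem, $\pi_1(Z_e,o)$ is the free product of the infinite cyclic groups of its upper and lower halves. In each half the class of a loop is given by its winding number around the hole. Hence we can identify $\pi_1(Z_e,o)$ with $\mathbf F$ so that, for every $i$,

$$\text{the inclusion } R_i\subset Z_e \text{ induces } \theta_{ei}. \tag{5.2}$$

Let $\Pi$ be a rational convex polygon with $q+2$ sides, and let $\Delta=\Pi\times[0,r+1]$. Divide $\partial\Pi\times\{0\}$ into consecutive arcs $I_1,\dots,I_q$, the first two made of two sides each and the others of one side. Impose the following conditions on $u$.

(a) Each lateral facet of $\Delta$ is mapped into $R$.

(b) $\Pi\times\{e\}$ is mapped into $Z_e$, for $e=1,\dots,r$.

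(c) The ends of every $I_i$ are mapped to $o$, and $I_i$ is mapped into $R_i$ for $i\ge3$.

(d) The middle vertex of $I_1$ is mapped to $o_1=(r+1,\frac12)$. The first and second sides of $I_1$ are mapped into the parts of $\alpha_1$ before and after $o_1$, respectively. The same holds for $I_2$, with $\beta_2$ and $o_2=(r+1,-\frac12)$.

Every proper face of $\Delta$ is its intersection with a rational plane, so this is a configuration. It is pointwise solvable, because the values $o_1,o_2$ are admissible at the two middle vertices and $o$ is admissible everywhere else.

Let $u$ be a solution, and let $v_i\in\pi_1(R_i,o)=\mathbf F$ be the class of $u|_{I_i}$. By (d), $v_1=\alpha$ and $v_2=\beta$. By (a), the loop $u|_{\partial\Pi\times\{0\}}$ is freely homotopic in $R\subset Z_e$ to $u|_{\partial\Pi\times\{e\}}$. The latter is contractible in $Z_e$ by (b). So (5.2) gives the $e$-th equation of (5.1).

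Conversely, given a solution of (5.1), define $u$ on each $I_i$ as a loop representing $v_i$ and satisfying (c) and (d). Extend it to the lateral surface independently of the height. By (5.1) and (5.2) it extends to each $\Pi\times\{e\}$ with values in $Z_e$. Tietze's theorem extends it to $\mathbf R^3$. The result now follows from Lemma 5.1. ∎

**Lemma 5.3.** *Given finitely many rational polyhedra $P_j\subset\mathbf R^d$, one can compute a rational $\delta>0$ for which there is a continuous $\kappa:\mathbf R^d\to\mathbf R^d$ such that, for all $j$, $\operatorname{dist}(z,P_j)\le\delta$ implies $\kappa(z)\in P_j$.*

**Proof.** Triangulate rationally a cube containing the closed 1-neighborhoods of the $P_j$, so that each $P_j$ is a subcomplex. After one barycentric subdivision, every simplex with all its vertices in $P_j$ lies in $P_j$. Let $\lambda_v$ be the barycentric coordinate of the vertex $v$, and let $L\ge1$ be a rational Lipschitz constant for all the $\lambda_v$. Put $c=1/(d+2)$, $\delta=c/L$ and

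$$\kappa(z)=\frac{\sum_v(\lambda_v(z)-c)^+\,v}{\sum_v(\lambda_v(z)-c)^+}.$$

The denominator is positive, since some $\lambda_v(z)\ge1/(d+1)$. If $\operatorname{dist}(z,P_j)\le\delta$, then $\lambda_v(z)\le c$ for every $v\notin P_j$. So $\kappa(z)$ lies in a simplex with all its vertices in $P_j$. Outside the cube, extend $\kappa$ continuously. ∎

The next lemma realizes the graph of a convex polyhedral function as the set of efficient values of a program. We use the linear isomorphism of $\mathbf R^2\times\mathbf R$ onto $\mathbf R^3$ given by

$$J(u,t)=(t+u_1,\ t+u_2,\ t-u_1-u_2).$$

**Lemma 5.4.** *Let $E\subset\mathbf R^3$ be a three dimensional rational convex polytope, $Q\subset\mathbf R^2$ a rational square centered at 0, and $\varphi$ a maximum of finitely many rational affine functions on $\mathbf R^3\times\mathbf R^2$. One can compute a bounded rational program with $m=3$ and $n=4$, constants $c>0$ and $M$, and an affine identification of $\mathbf R^3$ with $\{\ell=1\}$, such that $D=\operatorname{int}E$ and the values of the efficient solutions at any $z\in E$ are exactly*

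$$J(u,\psi(z,u))\quad(u\in Q),\qquad\text{where }\psi=c(\varphi-M).$$

**Proof.** Take affinely independent rational points $d_1,\dots,d_4\in E$ and identify them with the unit vectors of $\mathbf R^4$. This identifies $\mathbf R^3$ with $\{\ell=1\}$, where $\ell(b)=\sum_i b_i$. Choose rational $M$ and $c>0$ so that

$$\psi(d_i,0)\le0,\qquad |\psi(z,u)-\psi(z,u')|\le\tfrac14\|u-u'\|_\infty. \tag{5.3}$$

Divide $E\times Q$ into rational convex polytopes on which $\psi$ is affine, and let $(a_j,u^j)$, $j=1,\dots,k$, be all their vertices. Define

$$g(x)=\sum_jx_ja_j,\qquad f(x)=\sum_jx_j\,J(u^j,\psi(a_j,u^j)).$$

All the columns of $A$, including the slack columns $d_i$, lie in $E$, and the vertices of $E$ are among them. So the program is bounded and $D=\operatorname{int}E$.

Fix $z\in E$. For $u\in Q$, write $(z,u)$ as a convex combination of the vertices of one of the polytopes. This gives a feasible solution with value $J(u,\psi(z,u))$.

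On the other hand, let $x$ be feasible with slack $y$, and write $f(x)=J(u,t)$. Applying $\ell$ to $g(x)+y=z$, we see that

$$(z,u)=\sum_jx_j(a_j,u^j)+\sum_iy_i(d_i,0)$$

is a convex combination. Hence $u\in Q$, and $\psi(z,u)\le t$ by convexity and (5.3). Thus $J(u,\psi(z,u))\le f(x)$.

It remains to see that two distinct points $J(u,\psi(z,u))$ are never comparable. If their difference $J(\bar u,\bar t)$ is nonnegative, then $\|\bar u\|_\infty\le2\bar t$. By (5.3), $\bar t\le\frac14\|\bar u\|_\infty$. So $\bar u=0$ and the points coincide. ∎

**Theorem 5.5.** *Fix $m\ge3$ and $n\ge4$. No algorithm decides whether a bounded rational program with $m$ objectives, $n$ constraints and any number of variables satisfies the conditions of Theorem 3.2. This remains true for programs having a regular solution at every $b\in B$.*

**Proof.** Adding null objectives or constraints $0\le b_i$ affects neither property, so assume $m=3$ and $n=4$. Given a pointwise solvable configuration, we construct a program that has a differentiable choice if and only if the configuration is solvable. Distances are Euclidean.

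*The construction.* By Lemma 5.3, after a rational dilation of the plane there is a continuous $\kappa:\mathbf R^2\to\mathbf R^2$ such that

$$\operatorname{dist}(u,Y_j)\le4\ \Longrightarrow\ \kappa(u)\in Y_j. \tag{5.4}$$

Apply the same lemma to the $X_j$, obtaining $\delta$ and $\kappa':\mathbf R^3\to\mathbf R^3$. Let $E$ be the image of $\Delta$ under the homothety of ratio $1+1/t$ about a rational interior point. By compactness, for all large integers $t$ each $E\cap\{s_j=0\}$ lies within distance $\delta$ of $X_j$. As $X_j$ is convex, this can be tested at the vertices, so such a $t$ can be computed. Then $\Delta\subset\operatorname{int}E$ and

$$z\in E,\ s_j(z)=0\ \Longrightarrow\ \kappa'(z)\in X_j. \tag{5.5}$$

Let $Q$ be a rational square centered at 0 with all the $Y_j$ in its interior. Perturbing a fine grid, take a finite set $W$ of rational points, no three collinear and no four concyclic, such that every point of $Q$ is within distance 1 of $W$. For $w\in W$ put

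$$\Theta_w(u)=2\langle w,u\rangle-|w|^2=|u|^2-|u-w|^2.$$

No four of these affine functions agree at a point. By linear programming we can therefore compute a rational $\eta\in(0,1]$ such that, for $u\in Q$, no four of the numbers $\Theta_w(u)$ lie in a closed interval of length $\eta$. Define

$$\gamma_w(z)=\varepsilon\sum_{j:\ \operatorname{dist}(w,Y_j)\ge2}|s_j(z)|,\qquad \varphi(z,u)=\max_{w\in W}\big(\Theta_w(u)+\gamma_w(z)\big),$$

where $\varepsilon>0$ is rational and so small that every $\gamma_w\le\eta$ on $E$. Our program is the one that Lemma 5.4 associates to $E$, $Q$ and $\varphi$.

Say that $w$ is *active* at $(z,u)\in E\times Q$ if it attains this maximum. In that case $\Theta_w(u)\ge\max_{w'}\Theta_{w'}(u)-\eta$, and so $|u-w|^2\le1+\eta\le2$. Therefore

$$\text{at most three points } w \text{ are active, and each satisfies } |u-w|<2. \tag{5.6}$$

*A differentiable choice solves the configuration.* On $D$ its value has the form $F(z)=J(u(z),\psi(z,u(z)))$. So both $u(z)$ and $\varphi(z,u(z))$ are differentiable. Let $z\in X_j$, and let $w$ be active at $(z,u(z))$. The differentiable function

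$$z'\mapsto\varphi(z',u(z'))-\Theta_w(u(z'))$$

majorizes $\gamma_w$ and equals it at $z$. Consequently

$$\gamma_w(z+h)+\gamma_w(z-h)-2\gamma_w(z)\le o(|h|).$$

Suppose that $|s_j|$ is a summand of $\gamma_w$. Since $s_j(z)=0$ and the other summands are convex, the left side is at least $2\varepsilon|s_j(z+h)|$. This is impossible, because $s_j$ is not constant. Hence $\operatorname{dist}(w,Y_j)<2$, and (5.6) gives $\operatorname{dist}(u(z),Y_j)<4$. By (5.4), any continuous extension of $\kappa\circ u|_\Delta$ to $\mathbf R^3$ solves the configuration.

*A source of regular solutions.* Let $z\in D$ and $u\in\operatorname{int}Q$, and suppose that $u\in Y_j$ for every $j$ with $s_j(z)=0$. We claim that

$$\xi\big(z,J(u,\psi(z,u))\big)\ \text{ is regular.} \tag{5.7}$$

It is efficient by Lemma 5.4. Let $w$ be active at $(z,u)$. If $s_j(z)=0$, then $\operatorname{dist}(w,Y_j)<2$ by (5.6), so $|s_j|$ is not a summand of $\gamma_w$. Thus $\gamma_w$ is affine near $z$.

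The active points are affinely independent, by (5.6) and the choice of $W$. So the linear map $(u',t')\mapsto(2\langle w,u'\rangle-t')_{w\text{ active}}$ is surjective. It follows that there are affine functions $\hat u,\hat t$, with $\hat u(z)=u$ and $\hat t(z)=\varphi(z,u)$, such that

$$\Theta_w(\hat u(z'))+\gamma_w(z')=\hat t(z')$$

for all $z'$ near $z$ and all $w$ active at $(z,u)$. For $z'$ near $z$ the remaining terms of the maximum stay smaller, and $\hat u(z')\in Q$. Hence $J(\hat u(z'),c(\hat t(z')-M))$ is the value of an efficient solution at $z'$. This affine function on $\{\ell=1\}$ extends to a linear function on $\mathbf R^4$, whose graph near $z$ lies in the cone $K$. Lemma 3.1 now proves (5.7).

*A solution of the configuration gives a differentiable choice.* Let $u_0$ be a solution. Composing it with the projection on a slightly smaller square containing all the $Y_j$, we may assume that its values lie in $\operatorname{int}Q$. Put $u=u_0\circ\kappa'$. By (5.5), statement (5.7) applies to $(z,u(z))$ for every $z\in D$. The resulting regular solutions depend continuously on $z$, so 3.2.2 holds.

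Finally, whether or not the configuration is solvable, let $z\in D$. By (5.5), the sets $X_j$ with $s_j(z)=0$ all contain $\kappa'(z)$. By pointwise solvability some $u\in\operatorname{int}Q$ lies in all the corresponding $Y_j$. Then (5.7) gives a regular solution at $z$, and by homogeneity there is one at every $b\in B$. Lemma 5.2 completes the proof. ∎

**Remark.** The obstruction in these programs is global. If $S$ is the support of a regular solution at $b$, then the analytic centers used in Proposition 3.3 are analytic, homogeneous and optimal for a fixed weight on the open cone $O_S\ni b$. By the last step in the proof of Theorem 3.2, their sensitivity is an associated dual solution. So the situation described in [2] can be achieved near every point of $B$.

Theorem 5.5 also shows that the restriction in Theorem 4.2 is sharp. For every $m\ge3$ and $n\ge4$ some program has a coherent family and no differentiable choice, since otherwise testing for coherent families would be an algorithm.

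## 6 Conclusions

For a bounded multiobjective linear program, the homogeneity condition of [2] can always be met once some efficient value is differentiable on $B$. One can then choose $C^\infty$ efficient solutions, built with coefficients homogeneous of degree 0, whose sensitivity is an associated dual solution at every $b$, for a weight that may depend on $b$ (Theorem 3.2).

Whether such a choice exists is a topological question about the regular solutions over the walls. For rational data it is decided by a finite test when $m\le2$ or $n\le3$ (Theorem 4.2), and by no algorithm for any other pair $(m,n)$ (Theorem 5.5).

The difficulty belongs to the intermediate degrees of smoothness. A continuous choice always exists, and the existence of an analytic value is decidable because it forces a fixed weight (Proposition 3.3). All the requirements from differentiability to class $C^\infty$ define one and the same class of programs, which cannot be recognized algorithmically from three objectives and four constraints on.
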